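\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

{\bf \centerline{On a sum of $k$-wise independent signs: exact bounds for large $k$.}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize {\bf Abstract.} Let $x\in\mathbb{R}^n$ be a unit vector and let $\eps=(\eps_1,\dots,\eps_n)$ consist of uniform random signs, any $k$ of which are independent. We prove that if $k$ exceeds an absolute constant, then
$$
\Pr(|\eps^Tx|\le 1)\ \ge\ \frac{1-\lambda_k}{2},\qquad\text{where}\quad
\lambda_k=\prod_{l=1}^{\lfloor k/4\rfloor}\frac{2l}{2l+1}\sim\sqrt{\frac{\pi}{k}} .
$$
The proof uses the theorem of N.~Keller and O.~Klein for independent signs. For the same $k$ we prove that the probabilities of a halfspace under two $k$-wise independent laws differ by at most $\lambda_k$. For each such $k$ both constants are the best possible ones that do not depend on $n$.
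}

\bigskip
{\bf Introduction.}
A random vector $\eps\in\{-1,1\}^n$ is called {\it $k$-wise independent} if any $k$ or fewer of its coordinates are independent and uniform. The letter $\xi$ is reserved for a vector of fully independent uniform signs.

Tomaszewski asked whether
\begin{equation}\label{KK}
\Pr(|\xi^Tx|\le 1)\ge \frac12\qquad\text{whenever }\|x\|_2=1 .
\end{equation}
R.~Holzman and D.J.~Kleitman \cite{HK} obtained the constant $\frac38$. A.~Ben-Tal, A.~Nemirovski and C.~Roos \cite{BNR} obtained $\frac13$ from a stopping time and the Chebyshev inequality. I.~Shnurnikov \cite{Sh} refined their argument to $0.36$, using in one case the Chebyshev inequality of degree four, and suggested that a wider use of it would give $0.4$. R.~Boppana and R.~Holzman \cite{BH} reached $0.406$ with fourth moments. Finally, N.~Keller and O.~Klein \cite{KK} proved (\ref{KK}).

These proofs use tools, such as stopping times, that involve all the signs at once. We ask how much moments alone can give. A Chebyshev inequality of degree $k$ bounds the probability of an event from below by $\E q(\xi)$, where $q$ is a polynomial of degree at most $k$ in the $n$ signs that does not exceed the indicator of the event. By linear programming duality, the best such bound is the least probability of the event over all $k$-wise independent vectors.

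The closest earlier results give orders of magnitude. I.~Benjamini, O.~Gurel-Gurevich and R.~Peled \cite{BGP} applied the classical moment problem to the majority function. They showed that $k$-wise independence determines its mean up to $O(k^{-1/2})$, and that the exponent is optimal. I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~Servedio and E.~Viola \cite{DGJSV} extended the upper bound to all halfspaces with a logarithmic loss, which I.~Diakonikolas, D.~Kane and J.~Nelson \cite{DKN} removed. Together with (\ref{KK}) this gives $\Pr(|\eps^Tx|\le1)\ge\frac12-O(k^{-1/2})$. To our knowledge, not even the leading constant was known in either problem. We solve both exactly for all large $k$. Put
$$
m=2\lfloor k/4\rfloor,\qquad \lambda_k=\frac23\cdot\frac45\cdots\frac{m}{m+1},
$$
with $\lambda_k=1$ for $k<4$. By the Wallis formula, $\lambda_k\sim\sqrt{\pi/k}$.

\begin{theor}\label{T1}
There is an absolute constant $k_0$ such that for $k\ge k_0$, every $n$, every unit vector $x\in\mathbb{R}^n$ and every $k$-wise independent $\eps$,
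$$
\Pr(|\eps^Tx|\le1)\ge\frac{1-\lambda_k}{2}.
$$
\end{theor}

\begin{theor}\label{T2}
There is an absolute constant $k_0$ such that for $k\ge k_0$, every $n$, all $x\in\mathbb{R}^n$, $t\in\mathbb{R}$ and any two $k$-wise independent vectors $\eps,\tilde\eps$,
$$
|\Pr(\eps^Tx\le t)-\Pr(\tilde\eps^{\,T}x\le t)|\le\lambda_k .
$$
\end{theor}

\begin{theor}\label{T3}
For every $k\ge1$ and $\delta>0$ there are $n$, a unit vector $x$ and a $k$-wise independent $\eps$ with $\Pr(|\eps^Tx|\le1)\le\frac{1-\lambda_k}{2}+\delta$. There are also $n$ and $k$-wise independent $\eps,\tilde\eps$ for which the difference in Theorem \ref{T2}, with $x=(1,\dots,1)$ and $t=0$, is at least $\lambda_k-2\delta$.
\end{theor}

Thus for large $k$ the majority of $n\to\infty$ signs is the halfspace that $k$-wise independence determines least well. Inequality (\ref{KK}) is used only for Theorem \ref{T1}. We have not computed $k_0$.

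The proof has two parts. Lemmas \ref{L1} and \ref{L2} give an asymptotically sharp estimate for all $x$, which forces a possible counterexample to have a special form. Lemmas \ref{L3} and \ref{L4} treat this form with no error term. The smoothing functions are due to Beurling and Vaaler \cite{V}; the corresponding inequality of Prawitz is used in \cite{KK}. Fourier smoothing under bounded independence appears in \cite{DKN}, and expansions of products of phases in \cite{GKM}. Lemma \ref{L1} imitates finite propagation speed arguments for wave equations. H\"older's inequality is applied to products of cosines as in Esseen's proof of the Kolmogorov--Rogozin inequality.

\bigskip
{\bf Arbitrary coefficients.}
Below, $G,G'$ are standard normal variables, independent of each other and of everything else, and $\Phi$ is their distribution function. The letters $C,c$ denote positive absolute constants. In the lemmas $k$ is large, and $o(\cdot)$ refers to $k\to\infty$, uniformly in all other data. Deleting coordinates or changing their signs preserves $k$-wise independence, so we assume that all $x_j>0$.

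Let $J(v)=\pi v(1-|v|)\cot \pi v+|v|$ for $|v|<1$, and let
$$
A(y)=\frac1\pi\int_{-1}^1J(v)\frac{\sin 2vy}{v}\,dv,\qquad
K(y)=\frac{\sin^2y}{y^2}=\int_{-1}^1(1-|v|)\cos 2vy\,dv .
$$
Note that $|J(v)|\le C(1-|v|)$ and $|1-J(v)|\le Cv^2$. By \cite[Lemma 5 and Theorem 6]{V},
\begin{equation}\label{Vaaler}
|2\cdot{\bf 1}_{y\ge0}-1-A(y)|\le K(y)\qquad\text{for all real }y .
\end{equation}
For $\theta\ge0$ and $T>0$ put
$$
w(\theta)=\sin^2\min(\theta,\pi/2),\qquad W(T)=\sum_jw(Tx_j).
$$

\begin{lemma}\label{L1}
If $W(T)\le \frac k2-k^{3/4}$, then for every $t$ and every $k$-wise independent $\eps$,
\begin{equation}\label{smooth}
\bigl|2\Pr(\eps^Tx\le t)-1-\E A\bigl(T(t-\xi^Tx)\bigr)\bigr|\le \E K\bigl(T(t-\xi^Tx)\bigr)+o(k^{-1/2}).
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Let $b$ be the number of indices with $Tx_j>\pi/2$. The corresponding signs are independent, and conditionally on them the remaining signs are $(k-b)$-wise independent. We work with this conditional law. For the remaining indices put
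$$
\theta_j=Tx_j,\qquad \ell(z)=\sum\theta_jz_j,\qquad N=\sum\sin^2\theta_j=W(T)-b,
$$
and let $d=\lfloor (k-b)/2\rfloor-1$. Then $d+1\le k/2$, $d-N\ge k^{3/4}-2$ and $\sum\theta_j^2\le\pi^2N/4\le 2k$.

For $|s|\le1$ consider the following function on the cube:
$$
f_s(z)=e^{is\ell(z)}=\prod_j(\cos s\theta_j+iz_j\sin s\theta_j).
$$
Write $f^{(l)}$ for the homogeneous part of degree $l$ of a multilinear polynomial $f$, and $\|f\|$ for its $L^2$ norm under independent signs. Then $\|f_s^{(l)}\|^2$ is the probability of exactly $l$ successes in independent trials with success probabilities $\sin^2s\theta_j$. These probabilities sum to at most $N$, so the Chernoff bound gives
$$
\|f_s^{(d)}\|^2+\|f_s^{(d+1)}\|^2\le e^{-(d-N)^2/(2d)}\le e^{-\sqrt k/2}.
$$

Let $g_s=\sum_{l\le d}f_s^{(l)}$. Since $\partial_sf_s=i\ell f_s$ and multiplication by $\ell$ changes the degree of a monomial by $\pm1$,
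$$
\rho_s:=i\ell g_s-\partial_sg_s=i\bigl(\ell f_s^{(d)}\bigr)^{(d+1)}-i\bigl(\ell f_s^{(d+1)}\bigr)^{(d)} .
$$
By the Cauchy inequality, the map $f\mapsto(\ell f)^{(d+1)}$ on homogeneous polynomials of degree $d$ has squared norm at most $(d+1)\sum\theta_j^2\le k^2$. The map in the second term is its adjoint. Hence $\|\rho_s\|\le ke^{-\sqrt k/4}$.

As $2d+2\le k-b$, the polynomials $|\rho_s|^2$, $|g_s|^2$ and $g_s^2$ have the same means at $\eps$ as at $\xi$. In particular $\E|g_s(\eps)|^2\le1$. We have $g_0=1$ and $\partial_s(e^{-is\ell}g_s)=-e^{-is\ell}\rho_s$. Integrating in $s$, we get for $|v|\le1$
$$
\bigl(\E|f_v(\eps)-g_v(\eps)|^2\bigr)^{1/2}\le|v|ke^{-\sqrt k/4}.
$$
So $|\E f_v(\eps)^2-\E g_v(\eps)^2|\le2|v|ke^{-\sqrt k/4}$, and the same holds for $\xi$. Therefore
$$
\bigl|\E e^{2iv\ell(\eps)}-\E e^{2iv\ell(\xi)}\bigr|\le4|v|ke^{-\sqrt k/4}.
$$
By the integral formulas for $A$ and $K$, replacing $\eps$ by $\xi$ changes the means of $A(y-\ell)$ and $K(y-\ell)$ by $o(k^{-1/2})$, uniformly in $y$. It remains to average over the $b$ fixed signs and to apply (\ref{Vaaler}). \qed

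\medskip
For a unit vector $x$ put
$$
\Delta(x)=\sum_jx_j^2\min(1,kx_j^2).
$$
This quantity is small when almost all of the variance comes from coefficients much smaller than $k^{-1/2}$.

\begin{lemma}\label{L2}
For every $x$ one of the following two statements holds.

{\rm (a)} For all $t$ and all $k$-wise independent $\eps$,
$$
|\Pr(\eps^Tx\le t)-\Pr(\xi^Tx\le t)|=o(\lambda_k).
$$

{\rm (b)} There is a nonempty set $I$ of indices with the following property. Put $\sigma^2=\sum_{j\in I}x_j^2$, $\Delta_I=\Delta\bigl((x_j/\sigma)_{j\in I}\bigr)$ and $Y=\sum_{j\notin I}\xi_jx_j$. Then for all $t$ and all $k$-wise independent $\eps$,
$$
|\Pr(\eps^Tx\le t)-\Pr(Y+\sigma G\le t)|\le\frac{\lambda_k}2\left(\Bigl(1-\frac{\Delta_I}{24}\Bigr)\E e^{-(t-Y)^2/(2\sigma^2)}+o(1)\right).
$$
\end{lemma}

\noindent{\it Proof.}
If $n\le k$, then (a) is trivial. Let $n>k$ and $x_1\ge\dots\ge x_n>0$. The function $W$ is continuous and nondecreasing, with limits $0$ and $n$. Choose $T_1<T_2$ with
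$$
W(T_1)=\frac k2-2k^{3/4},\qquad W(T_2)=\frac k2-k^{3/4}.
$$
Write $W(T)=b(T)+N(T)$, where $b(T)$ counts the indices with $Tx_j>\pi/2$. Applying (\ref{smooth}) to both $\eps$ and $\xi$, we see that (a) holds as soon as
\begin{equation}\label{small}
\sup_t\E K\bigl(T(t-\xi^Tx)\bigr)=o(k^{-1/2})\qquad\text{for some }T\le T_2 .
\end{equation}

{\it Case 1.} $N(T)<\sqrt k$ for all $T\in[T_1,T_2]$. Then $b(T_2)-b(T_1)\ge k^{3/4}-\sqrt k$. If $b(T_1)<j\le b(T_2)$, then $T=\pi/(2x_j)$ lies in $[T_1,T_2]$, and each coefficient in $[x_j/3,x_j]$ contributes at least $\frac14$ to $N(T)$. So there are fewer than $4\sqrt k$ such coefficients.

Hence we can select $r\ge k^{1/4}/5$ coefficients, all larger than $\pi/(2T_2)$, each more than three times the next. Their $2^r$ signed sums are at least $\pi/(2T_2)$ apart. Since $K(y)\le\min(1,y^{-2})$, conditioning on the other signs gives $\E K(T_2(t-\xi^Tx))\le C2^{-r}$. This proves (\ref{small}).

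{\it Case 2.} $N(T)\ge\sqrt k$ for some $T\in[T_1,T_2]$. Put $\theta_j=Tx_j$ and $\eta=k^{-1/5}$. For $0\le\theta\le\pi/2$ and $0\le v\le1$, concavity gives $\sin2v\theta\ge2\min(v,1-v)\sin\theta$. Since $|\cos a|\le e^{-(\sin^2a)/2}$,
\begin{equation}\label{middle}
\prod_{\theta_j\le\pi/2}|\cos2v\theta_j|\le e^{-2k^{1/10}}\qquad\text{for }\eta\le|v|\le1-\eta .
\end{equation}
Also, for an interval $U$ and $p,\theta>0$, summation over periods gives
\begin{equation}\label{period}
\int_U|\cos2v\theta|^p\,dv\le C\,\frac{|U|+1/\theta}{\sqrt p}.
\end{equation}

Let $I=\{j:\theta_j\le k^{1/10}\}$. Suppose first that the number $p$ of indices outside $I$ is at least $k^{9/10}$. By H\"older's inequality and (\ref{period}), the integral of $\prod_{j\notin I}|\cos2v\theta_j|$ over each of the three subintervals of $[-1,1]$ not covered by (\ref{middle}) is $O(k^{-1/10}k^{-9/20})=o(k^{-1/2})$. The left side of (\ref{small}) is at most $\int_{-1}^1\prod_j|\cos2v\theta_j|\,dv$, so (a) holds.

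Now suppose that $p<k^{9/10}$. Put $B=T\sigma$. Then
$$
B^2=\sum_{j\in I}\theta_j^2\ \ge\ W_I:=\sum_{j\in I}w(\theta_j)=(1-o(1))\frac k2 .
$$
We claim that $\varphi(v)=\prod_{j\in I}\cos2v\theta_j$ satisfies
\begin{equation}\label{local}
\int_{-1}^1\frac{1-|v|}{|v|}\,\bigl|\varphi(v)-e^{-2B^2v^2}\bigr|\,dv=o(k^{-1/2}).
\end{equation}
For $|v|\le\eta$ all the angles $2v\theta_j$ are small. For small $a$ we have $-Ca^4\le\ln\cos a+a^2/2\le0$, so
$$
|\varphi(v)-e^{-2B^2v^2}|\le Ck^{1/5}B^2v^4e^{-2B^2v^2}.
$$
This range contributes $O(k^{1/5}B^{-2})=O(k^{-4/5})$. The Gaussian term is negligible for $|v|\ge\eta$, and $\varphi$ is negligible in the range (\ref{middle}). For $|v|\ge1-\eta$ the weight is at most $2\eta$. H\"older's inequality with exponents $W_I/w(\theta_j)$, together with (\ref{period}) and $w(\theta)\le\min(1,\theta^2)$, gives $\int_{-1}^1|\varphi|\le C/\sqrt{W_I}$. So the last range contributes $O(k^{-7/10})$, and (\ref{local}) follows.

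By (\ref{local}), we may replace $\xi^Tx$ by $Y+\sigma G$ on both sides of (\ref{smooth}), at the cost $o(k^{-1/2})$. Next, replacing the weights $J(v)$ and $1-|v|$ by $1$ and integrating over the whole line, we get uniformly in $y$
\begin{gather*}
\E A(y-BG)=2\Phi(y/B)-1+O(B^{-2}),\\
\E K(y-BG)=\frac{\sqrt{\pi/2}}{B}\,e^{-y^2/(2B^2)}+O(B^{-2}).
\end{gather*}
Taking $y=T(t-Y)$, we obtain
$$
2\,|\Pr(\eps^Tx\le t)-\Pr(Y+\sigma G\le t)|\le\frac{\sqrt{\pi/2}}{B}\,\E e^{-(t-Y)^2/(2\sigma^2)}+o(k^{-1/2}).
$$
Finally, $w(\theta)\le\theta^2\bigl(1-\frac14\min(1,\theta^2)\bigr)$ and $B^2\ge k/3$, whence $W_I\le B^2(1-\Delta_I/12)$. Thus $\sqrt{\pi/2}/B\le(1+o(1))\lambda_k(1-\Delta_I/24)$, which proves (b). \qed

\bigskip
{\bf Small coefficients.}
Let $H_l$ be the Hermite polynomials, orthonormal for the law of $G$. We use the standard formulas (see \cite{Sz})
\begin{gather*}
e^{yz-z^2/2}=\sum_l\frac{H_l(y)z^l}{\sqrt{l!}},\qquad \sqrt{l!}\,H_l(y)=\E(y+iG')^l,\\
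H_l'=\sqrt l\,H_{l-1},\qquad yH_l=\sqrt{l+1}\,H_{l+1}+\sqrt l\,H_{l-1},
\end{gather*}
and the fact that $H_l(y)=O(l^{-1/4})$ uniformly on each bounded interval.

\begin{lemma}\label{L3}
There is an absolute $\delta>0$ such that the following holds for large $k$. Let $\|x\|_2=1$ and $\Delta(x)\le\delta$. Let $h$ be a real polynomial of degree at most $k/2$ with $\E[h(G)^2;|G|>\frac12]\le\delta\,\E h(G)^2$. Then
$$
\E h(\xi^Tx)^2\le\E h(G)^2 .
$$
\end{lemma}

\noindent{\it Proof.}
Normalize $\E h(G)^2=1$. Put
\begin{gather*}
p(z)=e^{-z^2/2}\cosh z,\qquad P(z)=\prod_jp(x_jz)=\sum_lc_lz^l,\\
\kappa=\sum_jx_j^4,\qquad \omega(s)=\sum_j\min(x_j^2s^2,x_j^4s^4).
\end{gather*}
Then $\kappa\le\delta$, $\omega(s)\le\kappa s^4$, and $\omega(as)\le a^4\omega(s)$ for $a\ge1$. Since $\kappa$ can be arbitrarily small, all errors will be measured relative to $\kappa$.

We have $P(z)=\E e^{z\xi^Tx-z^2/2}$, so $c_l=\E H_l(\xi^Tx)/\sqrt{l!}$. Let $Q(z)=\sum_{l\le k}c_lz^l$ and $Z=G+iG'$. Expanding $h^2$ in Hermite polynomials gives the identity
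\begin{equation}\label{ident}
\E h(\xi^Tx)^2-1=\E\bigl[h(G)^2(Q(Z)-1)\bigr].
\end{equation}

{\it Step 1. Replacing $Q$ by $P$.} For all complex $z$ we have $|p(z)-1|\le e^{C\min(|z|^2,|z|^4)}-1$, hence $|P(z)-1|\le e^{C\omega(|z|)}-1$. Let $R=50\sqrt k$. Then $\omega(R)\le50^4\delta k$. So for small $\delta$ and large $k$, on the circle $|z|=R$,
$$
|P(z)-1|\le C\kappa R^4e^{k/2}\le\kappa e^k .
$$
Thus $|c_l|\le\kappa e^kR^{-l}$ for $l\ge1$.

Let $\Omega$ be the event $|G|,|G'|\le3\sqrt k$. On $\Omega$ we have $|Z|\le R/10$, and so $|P(Z)-Q(Z)|\le\kappa(e/10)^k$. Outside $\Omega$ we have $|Z|^2>9k$ and
$$
|Q(Z)-1|\le\kappa ke^k\max(1,|Z|/R)^k\le\kappa ke^ke^{|Z|^2/2500}.
$$
Gaussian hypercontractivity gives $\E h(G)^4\le9^{\deg h}\le3^k$. Since $|Z|^2/2$ is a standard exponential variable, $\E[e^{|Z|^2/1250};|Z|^2>9k]\le2e^{-4k}$. By the Cauchy inequality, the complement of $\Omega$ contributes at most $2\kappa k(\sqrt3/e)^k$ in absolute value to (\ref{ident}). Therefore
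\begin{equation}\label{viaD}
\E h(\xi^Tx)^2-1=\E\bigl[h(G)^2D(G);\,|G|\le3\sqrt k\bigr]+o(1)\kappa,
\end{equation}
where $D(y)=\E[P(y+iG')-1;\,|G'|\le3\sqrt k]$. This function is real, by the symmetry of $G'$.

{\it Step 2. $D(y)\le C\kappa$ for $|y|\le3\sqrt k$.} For real $u,v$ put $\rho=|u+iv|$ and
$$
r=\frac{p(u+iv)}{p(u)}=(\cos v+i\tanh u\,\sin v)\,e^{v^2/2-iuv},\qquad M=e^{v^2\min(1,\rho^2)/2}.
$$
Then
\begin{equation}\label{ratio}
|r|\le M,\qquad |r-1|\le C|v|\min(\rho,\rho^3)M .
\end{equation}
Indeed, $|r|^2\le\exp(v^2-\sin^2v/\cosh^2u)$, and the exponent is at most both $v^2$ and $v^4/3+u^2v^2$. For $\rho\le1$ the second bound follows from $p'(z)=O(|z|^3)$ and $p(u)\ge c$. For $\rho>1$ it follows by integrating $|\partial_vr|\le(1+\rho)e^{v^2/2}$.

Let $z=y+is$ with $|y|,|s|\le3\sqrt k$, and apply (\ref{ratio}) to $u+iv=x_jz$. The product of the numbers $M$ over all $j$ is at most $e^{9\delta s^2}\le e^{s^2/8}$. Telescoping the product of the numbers $r$ gives
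\begin{equation}\label{tel}
\left|\frac{P(z)}{P(y)}-1\right|\le C\,\frac{|s|}{|z|}\,\omega(|z|)\,e^{s^2/8}.
\end{equation}
On the real line, $-u^4/12\le\ln p(u)\le-c\min(u^2,u^4)$, and so
\begin{equation}\label{real}
1-\kappa y^4/12\le P(y)\le e^{-c\omega(|y|)}.
\end{equation}
If $|y|\ge1$, then $\omega(|z|)/|z|\le(1+|s|)^4\omega(|y|)/|y|$. Integrating (\ref{tel}) against the normal law, we get
$$
D(y)\le\Pr(|G'|\le3\sqrt k)\left(e^{-c\omega(|y|)}\Bigl(1+\frac{C\omega(|y|)}{|y|}\Bigr)-1\right).
$$
This is nonpositive once $|y|$ exceeds an absolute constant $y_0\ge1$. For $|y|\le y_0$, (\ref{tel}) and (\ref{real}) give
\begin{equation}\label{dom}
|P(y+is)-1|\le C\kappa(1+|s|)^4e^{s^2/8},
\end{equation}
and hence $D(y)\le C\kappa$.

{\it Step 3. A gain near zero.} On bounded sets, as $\kappa\to0$, we have $P(z)=1-\kappa z^4/12+O(\kappa^{3/2})$, because $\max x_j^2\le\sqrt\kappa$. By (\ref{dom}) and dominated convergence, as $\delta\to0$ and $k\to\infty$,
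$$
\frac{D(y)}{\kappa}\ \longrightarrow\ -\frac{\E(y+iG')^4}{12}=-\frac{y^4-6y^2+3}{12}
$$
uniformly in $x$ and in $|y|\le\frac12$. Hence $D(y)\le-\kappa/10$ on this interval for small $\delta$ and large $k$. Now (\ref{viaD}) yields
$$
\E h(\xi^Tx)^2-1\le\kappa\left(-\frac{1-\delta}{10}+C\delta+o(1)\right),
$$
which is negative for small $\delta$ and large $k$. \qed

\medskip
We shall apply Lemma \ref{L3} to the polynomials
$$
h_t(y)=\frac1{\Lambda(t)}\sum_{l=0}^mH_l(t)H_l(y),\qquad\text{where}\quad\Lambda(t)=\sum_{l=0}^mH_l(t)^2 .
$$
They have degree at most $m\le k/2$, and they satisfy $h_t(t)=1$ and $\E h_t(G)^2=1/\Lambda(t)$. The next lemma is essentially classical; its last part is a form of the Chebyshev--Markov--Stieltjes construction.

\begin{lemma}\label{L4}
{\rm (i)} $\E h_t(G)^2\le\lambda_k$ for all $t$, with equality at $t=0$.

{\rm (ii)} $\E[h_t(G)^2;|G|>\frac12]=o(1)\,\E h_t(G)^2$ uniformly for $|t|\le\frac14$.

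{\rm (iii)} There is an odd polynomial $u$ of degree less than $2m$ such that $\frac12(1-h_0^2-u)$ does not exceed the indicator of $[-\sqrt{12m},0]$ on the real line.
\end{lemma}

\noindent{\it Proof.}
(i) We have $\Lambda(0)=\sum_{l\le m/2}\frac{(2l-1)!!}{(2l)!!}=1/\lambda_k$. Since $m$ is even, we can group consecutive terms in pairs and use the recurrence:
$$
\Lambda'(t)=2\sum_{l=1}^m\sqrt l\,H_l(t)H_{l-1}(t)=2t\sum_{l=1}^{m/2}H_{2l-1}(t)^2 .
$$
So $\Lambda$ is smallest at $0$.

(ii) The Christoffel--Darboux formula reads
$$
\sqrt{\Lambda(t)}\,(y-t)h_t(y)=\sqrt{\frac{m+1}{\Lambda(t)}}\,\bigl(H_m(t)H_{m+1}(y)-H_{m+1}(t)H_m(y)\bigr).
$$
For $|t|\le\frac14$ the coefficients of $H_{m+1}(y)$ and $H_m(y)$ are bounded, because $\Lambda(t)\ge c\sqrt m$. Hence
$$
\Lambda(t)\,\E[h_t(G)^2;|G|>\tfrac12]\le C\,\E\left[\frac{H_m(G)^2+H_{m+1}(G)^2}{G^2};\,|G|>\tfrac12\right].
$$
For any fixed $a$, the range $|G|>a$ contributes at most $2C/a^2$, and the contribution of $|G|\le a$ tends to zero.

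(iii) By the same formula, $h_0(y)=\prod_{l=1}^{m/2}(1-y^2/y_l^2)$, where $y_l$ are the positive zeros of $H_{m+1}$. They are eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt m$, so $y_l^2\le4m$. Thus $h_0(y)^2\ge4$ for $y^2\ge12m$, and $h_0(is)\ge1$ for real $s$. Put
$$
u(y)=\frac2\pi\int_0^\infty\frac{y}{y^2+s^2}\left(1-\frac{h_0(y)^2}{h_0(is)^2}\right)ds .
$$
The integrand is an odd polynomial in $y$ of degree less than $2m$, with coefficients integrable in $s$. For $y\ne0$ we have $u(y)=\mathrm{sgn}(y)(1-\alpha h_0(y)^2)$ with some $\alpha=\alpha(y)\in[0,1]$. So $\frac12(1-h_0^2-u)$ is at most $0$ for $y\ge0$, and at most $1-h_0^2/2$ for $y<0$. \qed

\bigskip
{\bf Proofs of the theorems.}
We need one more observation. Consider a sequence of weighted sums $Y$ of independent signs, and numbers $t$ and $\sigma>0$. Then
\begin{equation}\label{PZ}
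\frac{Y-t}{\sigma}\to0\ \text{ in probability}\quad\Longrightarrow\quad\frac t\sigma\to0\ \text{ and }\ \frac{\E Y^2}{\sigma^2}\to0 .
\end{equation}
The first conclusion follows from the symmetry of $Y$. The second then follows from the Paley--Zygmund bound $\Pr(Y^2\ge\frac12\E Y^2)\ge\frac1{12}$.

\medskip
\noindent{\it Proof of Theorem \ref{T2}.}
Suppose that there are counterexamples along a sequence $k\to\infty$, and normalize $\|x\|_2=1$. For large $k$, statement (a) of Lemma \ref{L2} is impossible. Statement (b), applied to $\eps$ and to $\tilde\eps$, gives
$$
\Bigl(1-\frac{\Delta_I}{24}\Bigr)\E e^{-(t-Y)^2/(2\sigma^2)}\ge1-o(1).
$$
Hence $\Delta_I\to0$ and $(Y-t)/\sigma\to0$ in probability. Since $\sigma\le1$, (\ref{PZ}) gives $t\to0$ and $\Delta(x)\le\Delta_I+\E Y^2\to0$. By Lemmas \ref{L3} and \ref{L4}, for large $k$,
$$
\E h_t(\xi^Tx)^2\le\E h_t(G)^2\le\lambda_k .
$$
The Chebyshev--Markov--Stieltjes inequalities \cite[Ch.~2, \S5]{Akh} state the following. If $X$ and $\tilde X$ have the same moments of orders up to $2m$, then $|\Pr(X\le t)-\Pr(\tilde X\le t)|\le\E h(X)^2$ for every real polynomial $h$ of degree at most $m$ with $h(t)=1$. The sums $\eps^Tx$, $\tilde\eps^{\,T}x$ and $\xi^Tx$ have the same moments up to order $k\ge2m$. So the difference in question is at most $\lambda_k$, a contradiction. \qed

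\medskip
\noindent{\it Proof of Theorem \ref{T1}.}
Suppose that $\Pr(|\eps^Tx|\le1)<\frac{1-\lambda_k}2$ along a sequence $k\to\infty$. We use Lemma \ref{L2} at $t=1$ and as $t\uparrow-1$. By (\ref{KK}), statement (a) is impossible for large $k$, so (b) holds, with $\E Y^2=1-\sigma^2$. By (\ref{KK}) and the central limit theorem, $\Pr(|Y+\sigma G|\le1)\ge\frac12$. Therefore
\begin{equation}\label{main}
0\le\Pr(|Y+\sigma G|\le1)-\frac12\le\frac{\lambda_k}2\left(\Bigl(1-\frac{\Delta_I}{24}\Bigr)\E g(|Y|)-1+o(1)\right),
\end{equation}
where
$$
g(y)=e^{-(1-y)^2/(2\sigma^2)}+e^{-(1+y)^2/(2\sigma^2)} .
$$
Passing to a subsequence, we may assume that one of the following two cases holds for all $k$.

{\it Case 1.} $\sigma\ge\frac12$. For $0\le s<1$ we have
$$
-\ln(1-s)\ge s+\frac{s^2}2+\frac{s^3}3+\frac{s^4}4\ge2s^2,
$$
so $e^{-s^2/(2\sigma^2)}\ge1-s$. For $s\le0$ we have $e^{-s^2/(2\sigma^2)}\le1-s$. Integrating from $0$ to $1-|Y|$, we get
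$$
\Phi\Bigl(\frac{1-|Y|}{\sigma}\Bigr)\ge\frac12+\frac{1-Y^2}{2\sigma\sqrt{2\pi}} .
$$
The function $s\Phi(-s)$ decreases for $s\ge1$, so $\Phi(-1/\sigma)\le\sigma\Phi(-1)<0.16\,\sigma$. Hence
$$
\Pr(|Y+\sigma G|\le1)\ge\frac12+\frac{\sigma}{2\sqrt{2\pi}}-\Phi(-1/\sigma)>0.51 .
$$
This contradicts (\ref{main}), whose right side tends to zero.

{\it Case 2.} $\sigma<\frac12$. We claim that
\begin{equation}\label{g}
g(y)\le\frac{3+y^2}4+\frac{\sigma^2}5\qquad\text{for }y\ge0 .
\end{equation}
For $y\le\frac12$ we have $g(y)\le e^{-1/2}+e^{-2}<\frac34$. For $y\ge\frac12$ the second term of $g$ is at most $e^{-9/(8\sigma^2)}\le\sigma^2/20$. The first term is at most $1$, which settles $y\ge1$. For $\frac12\le y\le1$ the first term is at most
$$
e^{\sigma^2/8}e^{-(1-y)/2}\le\Bigl(1+\frac{\sigma^2}7\Bigr)\frac{3+y^2}4\le\frac{3+y^2}4+\frac{\sigma^2}7 .
$$
As $\frac17+\frac1{20}<\frac15$, this proves (\ref{g}).

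Thus $\E g(|Y|)\le1-\sigma^2/20$. Now (\ref{main}) forces $\sigma\to0$, $\Delta_I\to0$, $\E g(|Y|)\to1$ and
\begin{equation}\label{tight}
\Pr(|Y+\sigma G|\le1)=\frac12+o(k^{-1/2}).
\end{equation}
The second term of $g$ tends to zero uniformly, so $(|Y|-1)/\sigma\to0$ in probability. Each moment of $Y$ is bounded along the sequence, hence
$$
\E Y^4=3(1-\sigma^2)^2-2\sum_{j\notin I}x_j^4\to1 .
$$
So the largest coefficient of $Y$, say $x_1$, tends to $1$.

Write $Y=\xi_1x_1+Y'$. With probability tending to one, $|Y|=x_1+\xi_1Y'$. By (\ref{PZ}), $\E Y'^2/\sigma^2\to0$. Put
$$
\tau^2=1-x_1^2=\sigma^2+\E Y'^2,\qquad x'=(x_2,\dots,x_n)/\tau .
$$
Then $\tau/\sigma\to1$ and $\Delta(x')\le\Delta_I+\E Y'^2/\tau^2\to0$.

Next we show that $\tau=o(k^{-1/2})$. The variable $V=Y'+\sigma G$ is symmetric with variance $\tau^2$, and its density on $[0,\tau^2/2]$ is $(1+o(1))/(\tau\sqrt{2\pi})$. Since $1-x_1\ge\tau^2/2$, the Chebyshev inequality gives
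\begin{multline*}
\Pr(|Y+\sigma G|\le1)=\Pr(|x_1+V|\le1)\\
\ge\frac12+\Pr(0<V\le\tau^2/2)-\tau^2=\frac12+\frac{(1+o(1))\,\tau}{2\sqrt{2\pi}} .
\end{multline*}
Comparison with (\ref{tight}) proves the assertion. In particular $\tau\sqrt{12m}\le1$ for large $k$.

The signs $\eps_1\eps_2,\dots,\eps_1\eps_n$ are $2m$-wise independent. Indeed, a nonempty product of at most $2m$ of them is a nonempty product of at most $2m\le k$ of the $\eps_j$, because $2m$ is even. Put
$$
r=\frac1\tau\sum_{j\ge2}\eps_1\eps_j x_j .
$$
Then $|\eps^Tx|=|x_1+\tau r|\le1$ whenever $-\sqrt{12m}\le r\le0$. The moments of $r$ up to order $2m$ are those of the symmetric variable $\xi^Tx'$. So Lemmas \ref{L4} and \ref{L3} give, for large $k$,
$$
\Pr(|\eps^Tx|\le1)\ge\frac{1-\E h_0(r)^2-\E u(r)}2=\frac{1-\E h_0(\xi^Tx')^2}2\ge\frac{1-\lambda_k}2 .
$$
This contradiction completes the proof. \qed

\medskip
\noindent{\it Proof of Theorem \ref{T3}.}
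Let $\nu_0$ be the Gauss quadrature measure with $m+1$ nodes for the law of $G$. It is symmetric and has mass $1/\Lambda(0)=\lambda_k$ at zero. Its moments agree with those of $G$ up to order $2m+1$, and its moment of order $2m+2$ is smaller by $(m+1)!$. Move the atom at zero to a point $a>0$, and add the mass $(m+1)!/(2R^{2m+2})$ at each of the points $\pm R$. Call the resulting measure $\nu_1$. Since $k\le2m+3$, its moments of orders $0,\dots,k$ tend to those of $G$ as $a\to0$ and $R\to\infty$.

We may assume that $\delta<1$. Let $\nu_2$ be the Gauss quadrature measure with $k+1$ nodes, and consider $(1-\delta)\nu_1+\delta\nu_2$. Move each of its atoms to a nearest possible value of $n^{-1/2}\sum\xi_j$. Then correct the $k+1$ weights of $\delta\nu_2$ so that the moments of orders $0,\dots,k$ equal those of $n^{-1/2}\sum\xi_j$. The corrections solve a Vandermonde system, whose matrix converges to an invertible one as $n\to\infty$. So the weights stay positive if we take $a$ small, $R$ large, and then $n$ large. We obtain a probability measure $\nu$.

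Choose $r=n^{-1/2}\sum\eps_j$ according to $\nu$, and choose $\eps$ uniformly among the sign vectors with this sum. On the cube, the elementary symmetric polynomial of degree $l$ is a polynomial of degree $l$ in $r$. Hence its mean vanishes for $1\le l\le k$, and by exchangeability $\eps$ is $k$-wise independent. By construction,
$$
\Pr(r>a/2)\ge(1-\delta)\frac{1+\lambda_k}2\ge\frac{1+\lambda_k}2-\delta .
$$
Taking $\tilde\eps=-\eps$ proves the second assertion.

For the first, let $\eps_0$ be one more uniform sign, independent of $\eps$. The vector $(\eps_0,\eps_0\eps_1,\dots,\eps_0\eps_n)$ is $k$-wise independent. Take $0<\tau<\min(1,a/2)$ and
$$
x=\bigl(\sqrt{1-\tau^2},\ \tau/\sqrt n,\ \dots,\ \tau/\sqrt n\bigr).
$$
If $r>a/2$, the weighted sum has modulus $\sqrt{1-\tau^2}+\tau r\ge1-\tau^2+\tau a/2>1$. \qed

\bigskip
\begin{remark}
Theorem \ref{T3} holds for every $k$, so no Chebyshev inequality of a fixed degree proves {\rm(\ref{KK})} for all $n$. Since $\lambda_{39}>0.28$ and $\lambda_{47}>0.25$, the constant $0.36$ already requires degree at least $40$, and $\frac38$ requires degree at least $48$. This shows how much the stopping times contribute in {\rm\cite{Sh}} and {\rm\cite{BH}}.
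\end{remark}

\begin{remark}
Theorem \ref{T1} needs some restriction on $k$. For $k=4,5$ the infimum is $0$ rather than $\frac16$. To see this, run the last construction from the law with masses $1/(2s^2)$ at $\pm s$ and the remaining mass at zero, where $1<s^2<3$. The atoms at $\pm R$ now supply the missing fourth moment $3-s^2$. Take equal coefficients, and let $s\downarrow1$ and $\delta\to0$. We do not know whether Theorem \ref{T2} holds for all $k$.
\end{remark}

\end{document}
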